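# Constant-Factor Approximations for Two-stage Multi-cut in Minor-Free Graphs and Two-stage Min-Cut in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study robust and stochastic cut problems with an explicit list of scenarios, each having an arbitrary set of demands and its own inflation factor. We give a constant-factor approximation for two-stage robust multi-cut in undirected planar graphs, and more generally in undirected graphs excluding a fixed minor. These are exactly the classes on which the natural relaxation has bounded integrality gap. For two-stage stochastic multi-cut, we show that on *every* undirected graph the integrality gap is at most 24 times the worst-case deterministic gap of that graph. With $T$ stages the factor is $6T^2$. For two-stage min-cut with sets of terminals, we give a 2.33-approximation for the robust version and a 2-approximation for the stochastic version, in arbitrary directed graphs.

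The robust multi-cut result comes from a rounding that never looks at the scenarios. In a minor-free graph, it makes a fractional first stage integral at a constant-factor loss, while the fractional recourse cost of every possible scenario grows by a factor as close to one as desired.

## 1 Introduction

In a two-stage cut problem, edges can be removed cheaply before the demands are known, or at an inflated price afterwards. Golovin, Goyal, Polishchuk, Ravi and Sysikaski [11] considered undirected graphs in which each scenario separates one terminal from a root. They obtained factor 2 for the worst-case objective and factor 4 for the expected objective, and closed by asking about multi-cut problems with sets of terminals. Their analysis uses a Gomory–Hu tree, which describes neither multi-cuts nor directed cuts.

The underlying question is how much uncertainty costs beyond the deterministic problem. For set cover it costs at most a factor of two, because each constraint can be assigned to a stage that fractionally covers half of it [19]. For cuts the constraints are paths, and the paths assigned to one stage need not form a cut instance. Rounding both stages together in each scenario also fails, since it pays for the first stage again at the inflated price.

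Our algorithms control this second payment. We regard the fractional first-stage cost as a weight on the vertices. A scenario pays again only for the weight that it moves far away, and we choose the first stage so that this weight is small.

### 1.1 Model and Notations

We are given a graph $G=(V,E)$ on $n$ vertices, edge costs $c\ge0$, and $k$ scenarios. Scenario $i$ has a set $D_i$ of vertex pairs and an inflation factor $\sigma_i>0$. A solution consists of edge sets $E_f,E_s^1,\dots,E_s^k$ such that $E_f\cup E_s^i$ separates every pair in $D_i$.

**Robust multi-cut.** Minimize $c(E_f)+\max_i\sigma_i c(E_s^i)$.

**Stochastic multi-cut.** Given probabilities $p_i>0$, minimize $c(E_f)+\sum_i p_i\sigma_i c(E_s^i)$.

In these two problems $G$ is undirected. In the **directed min-cut** problems, $G$ is directed, the objectives are the same, and $D_i=\{(r,t):t\in S_i\}$ for a root $r$ and sets $S_i\subseteq V\setminus\{r\}$.

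For edge lengths $\ell\ge0$, let $c(\ell)=\sum_e c_e\ell_e$. Let $d^H_\ell$ denote distance in a subgraph $H$, which is infinite when there is no path. We omit $H$ when $H=G$. For disjoint vertex sets, $c(A,B)$ is the cost of the edges between $A$ and $B$.

The natural relaxations replace $E_f$ and $E_s^i$ by vectors $x,y^i\ge0$ with

$$d_{x+y^i}(s,t)\ge1\qquad\text{for all }i\text{ and all }(s,t)\in D_i. \tag{1.1}$$

They can be solved in polynomial time, using shortest paths for separation. We write $\mathsf{LP}$ for the optimal value.

**The deterministic gap.** A *$\beta$-rounding* for an undirected graph takes any $c,\ell\ge0$ and $\Delta>0$. It returns an edge set of cost at most $\beta c(\ell)/\Delta$ that separates all pairs at $\ell$-distance at least $\Delta$. The least possible value, $\beta(G)$, is the worst-case integrality gap of deterministic multi-cut on $G$.

A $\beta$-rounding for $G$ yields one for each minor of $G$. To delete an edge, give it cost zero and length $\Delta$. To contract it, give it length zero and a very large cost.

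Deterministic polynomial-time $\beta$-roundings are known with $\beta=O(\log n)$ in general [10], and with $\beta=O(h^3)$ for $K_h$-minor-free graphs [15, 20]. The padded decompositions of [7] give $\beta(G)=O(\log h)$ for such graphs. Bounded-degree expanders have $\beta(G)=\Omega(\log n)$ [10].

### 1.2 Our Contributions

1. **Robust multi-cut.** We give an $h^{O(h)}$-approximation in undirected $K_h$-minor-free graphs (Theorem 2.8). To our knowledge, no constant factor was known even for planar graphs. Consequently, the robust relaxation has bounded gap on a class of graphs if and only if the class excludes a minor. The rounding (Theorem 2.7) depends only on $x$, and it serves all possible scenarios at once.

2. **Stochastic multi-cut.** On every undirected graph $G$, the worst-case gap of the $T$-stage relaxation lies between $\beta(G)$ and $6T^2\beta(G)$ (Theorem 3.2). For fixed $T$ and an explicit scenario tree, this gives approximation factors $O(1)$ in planar graphs and $O(\log n)$ in general graphs.

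3. **Directed min-cut.** With arbitrary terminal sets, we obtain factor 2.33 for the two-stage robust problem and factor 2 for the two-stage stochastic problem (Theorems 4.3 and 5.2). The second bound halves the factor in [11] and removes its restrictions to single terminals and undirected graphs.

We do not improve the known factor for robust multi-cut in general graphs.

### 1.3 Related Work

Dhamdhere et al. [8] introduced the demand-robust model. They obtained factors $O(\log n\log\log n)$ for robust and stochastic multi-cut. Shmoys and Swamy [19] developed roundings that depend only on the fractional first stage, and obtained a constant factor for stochastic multi-cut on trees. Combined with Räcke's trees [17], their result gives another route to the $O(\log n)$ two-stage stochastic bound. That route loses a logarithm even in planar graphs.

Gupta, Nagarajan and Ravi [12] let every demand set of a given size be a scenario. They obtained factor 17 for undirected min-cut and $O(\log^2 n/\log\log n)$ for multi-cut. Their framework for general uncertainty sets [13] repeatedly adds a costly scenario to the first stage and loses an online competitive ratio. Section 4 uses a similar loop with a different test. The averaging of recourse vectors in Sections 3 and 5 is a fractional analogue of boosted sampling [14].

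Section 2 uses a well-linked, or flow-expander, decomposition [4] as a tool. In general graphs its overhead is $\Omega(\log n)$, and $\log^{1+o(1)}n$ is achievable [2]. Chang [3] gives a bound for minor-free graphs that depends on the maximum degree. In routing problems, the logarithmic loss has been avoided for planar graphs [5] and for bounded treewidth [6, 9]. We need constant overhead for arbitrary weights and include a full proof. It combines minimal sparse regions, as in [5], with the construction of a clique minor one branch set at a time, as in [1]; see also [15].

**Outline.** Sections 2 and 3 treat robust and stochastic multi-cut. Sections 4 and 5 treat robust and stochastic directed min-cut.

## 2 Two-stage Robust Multi-cut

Edges of cost zero can be removed in the first stage, so we assume $c>0$. The following observation lets us discard lengths inside a set of small diameter.

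**Lemma 2.1** *Let $F\subseteq E$, $Z\subseteq V$, $\delta\ge0$ and $\ell,\ell'\ge0$. Suppose that*

1. *$d_\ell(u,v)\le\delta$ whenever $u,v\in Z$ lie in the same component of $G-F$, and*
2. *$\ell'_e\ge\ell_e$ whenever $e$ has an end outside $Z$.*

*Then $d^{G-F}_{\ell'}(s,t)\ge d_\ell(s,t)-\delta$ for all $s,t$.*

*Proof* Let $P$ be an $s$–$t$ path in $G-F$. If $P$ avoids $Z$, then $\ell'(P)\ge\ell(P)$. Otherwise let $u$ and $v$ be its first and last vertices in $Z$. Every edge before $u$ or after $v$ has an end outside $Z$. Hence $d_\ell(s,t)\le\ell'(P)+d_\ell(u,v)\le\ell'(P)+\delta$. □

**Definition 1** Let $\mu\ge0$ be vertex weights. A set $S$ is a *$\psi$-expander* if $G[S]$, with capacities $c$, can simultaneously route $\psi\mu(u)\mu(v)/\mu(S)$ units of flow for all ordered pairs $u,v\in S$. Flow from a vertex to itself uses the trivial path. A set of weight zero is also considered an expander.

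### 2.1 Special Case: An Expander Partition Is Given

For a fractional first stage $x$, define

$$\mu(v)=\sum_{e\ni v}c_ex_e,\qquad\text{so that }\mu(V)=2c(x). \tag{2.1}$$

Once the graph is split into expanders for these weights, most of $x$ is no longer needed.

**Lemma 2.2** *Suppose $V$ is partitioned into $\varepsilon^{-2}$-expanders for the weights (2.1), and let $F$ be the set of edges between parts. In polynomial time, we can set some coordinates of $x$ to zero to obtain a vector $x'$ with $c(x')\le\varepsilon c(x)$ and the following property. For every $y\ge0$, there is $y'\ge0$ such that*

$$c(y')\le(1+\varepsilon)c(y),\qquad d^{G-F}_{x'+y'}\ge d_{x+y}-4\varepsilon .$$

*Proof* Compute the flows of Definition 1 and decompose them into paths. A vertex $v$ with $\mu(v)>0$ sends $\varepsilon^{-2}\mu(v)$ units in total. Let $a_\ell(v)$ be the average $\ell$-length of this flow, which is linear in $\ell$. The flows together respect the capacities, so

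$$\sum_v\mu(v)a_\ell(v)\le\varepsilon^2c(\ell). \tag{2.2}$$

Two vertices $u,v$ of positive weight in the same part send their flow to the same distribution of destinations. Averaging the triangle inequality over that distribution gives

$$d_\ell(u,v)\le a_\ell(u)+a_\ell(v). \tag{2.3}$$

Call $v$ *$\ell$-far* if $\mu(v)>0$ and $a_\ell(v)>\varepsilon$. By (2.2), the $\ell$-far vertices have total weight at most $\varepsilon c(\ell)$. Set

$$x'_e=x_e\,\mathbf 1[e\text{ has an }x\text{-far end}],\qquad y'_e=y_e+x_e\,\mathbf 1[e\text{ has a }y\text{-far end}].$$

Both cost bounds now follow from (2.1).

Let $Z$ consist of the vertices of positive weight that are neither $x$-far nor $y$-far. By (2.3), two vertices of $Z$ in one part have $(x+y)$-distance at most $4\varepsilon$. If $e$ has an end outside $Z$, then either that end is far, or it has weight zero and $x_e=0$. In both cases $x'_e+y'_e\ge x_e+y_e$. Lemma 2.1 completes the proof. □

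### 2.2 Minor-Free Graphs

Let $G$ be $K_h$-minor-free, with $h\ge3$. Fix a polynomial-time $\beta$-rounding with $1\le\beta=O(h^3)$. In this subsection the weights $\mu$ are arbitrary.

The first lemma is the standard argument of Leighton and Rao [16].

**Lemma 2.3** *If $S$ is not a $\psi$-expander, we can find in polynomial time a set $A\subseteq S$ with $\mu(A)\le\mu(S)/2$ and $c(A,S\setminus A)<16\beta\psi\,\mu(A)$.*

*Proof* Work in $G[S]$, and let $M=\mu(S)$. If two components have positive weight, return the lighter one. Otherwise we may discard the components of weight zero. LP duality then gives lengths $\ell$, scaled so that

$$\sum_{u,v}\mu(u)\mu(v)d_\ell(u,v)=M^2,\qquad c(\ell)<\psi M .$$

Apply the $\beta$-rounding with $\Delta=1/4$. It removes edges of cost less than $4\beta\psi M$. If every resulting component has weight at most $M/2$, some union of components has weight in $[M/4,M/2]$, and we return it.

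Otherwise, a component $Z$ has weight above $M/2$, and its vertices are within distance $1/4$ of each other. The triangle inequality gives $\sum_v\mu(v)d_\ell(v,Z)\ge3M/8$. For $t\ge0$, the set $A_t=\{v:d_\ell(v,Z)>t\}$ has weight below $M/2$, and

$$\int_0^\infty c(A_t,S\setminus A_t)\,dt\le c(\ell)<\frac{8\psi}{3}\int_0^\infty\mu(A_t)\,dt .$$

One of the at most $n$ distinct sets $A_t$ is therefore suitable. □

The next lemma removes sparse sets while keeping the rest of the graph connected.

**Lemma 2.4** *Let $\emptyset\ne Q\subseteq S$, with $G[Q]$ and $G[S]$ connected. Let $\mu'\ge0$ be weights and let $\lambda>0$. In polynomial time we can find disjoint sets $W_1,\dots,W_m\subseteq S\setminus Q$ such that, writing $R_l=S\setminus(W_1\cup\dots\cup W_l)$:*

- *(a) $G[R_l]$ is connected and $c(W_l,R_l)<\lambda\mu'(W_l)$;*
- *(b) $c(A,W_l\setminus A)\ge\lambda\mu'(A)$ for every $A\subseteq W_l$ with no edge to $R_l$;*
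- *(c) $c(A,R_m\setminus A)\ge\lambda\mu'(A)$ for every $A\subseteq R_m\setminus Q$.*

*Proof* Let $R$ be the current remainder, initially $S$. Call $A\subseteq R\setminus Q$ *sparse* if $c(A,R\setminus A)<\lambda\mu'(A)$. One minimum cut computation finds a sparse subset of any prescribed set, if there is one. If no sparse set exists, (c) holds and we stop.

For a sparse set $A$, let $\hat A$ be the complement in $R$ of the component of $G[R\setminus A]$ that contains $Q$. Then $\hat A\supseteq A$, and every edge from $\hat A$ to $R\setminus\hat A$ has an end in $A$. So $\hat A$ is sparse and has a connected complement.

Start with any such set $W=\hat A$. While some sparse $A\subseteq W$ has no edge to $R\setminus W$, replace $W$ by $\hat A$. The new set lies in $W$, since $R\setminus W$ is connected, contains $Q$ and avoids $A$. It is strictly smaller, because some vertex of $W$ has a neighbor in $R\setminus W$, and this vertex lies in neither $A$ nor $\hat A$.

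The final $W$ satisfies (a) and (b). Remove it from $R$ and repeat. □

We now find a single expander with a cheap boundary. Each failed attempt adds a branch set to a clique minor. Put

$$q=\frac1{40h},\qquad \kappa=16\beta q^{-h}=h^{O(h)}.$$

**Lemma 2.5** *If $\mu(V)>0$ and $\psi>0$, we can find in polynomial time a $\psi$-expander $Y$ with $\mu(Y)>0$ and $c(Y,V\setminus Y)\le\kappa\psi\,\mu(Y)$.*

*Proof* Let $\lambda_i=\kappa\psi q^i$, so that $\lambda_h=16\beta\psi$. A *state of level $j$* consists of sets

$$V=U_0\supseteq U_1\supseteq\dots\supseteq U_j\supseteq S,\qquad B_i\subseteq U_{i-1}\setminus U_i\quad(1\le i\le j).$$

For $A\subseteq S$, define the weighted boundary

$$b(A)=\sum_{i=0}^j\frac{c(A,U_i\setminus A)}{\lambda_i}.$$

A state must satisfy three conditions.

- **(S1)** The sets $B_1,\dots,B_j$ are nonempty, connected and pairwise adjacent.
- **(S2)** For $1\le i\le j$, if $A\subseteq S$ has no edge to $B_i$, then $c(A,U_i\setminus A)\ge\lambda_i\mu(A)$.
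- **(S3)** $G[S]$ is connected, $\mu(S)>0$, and $b(S)\le10jq\,\mu(S)$.

Any component of $G$ with positive weight gives a state of level $0$.

We use two properties of $b$. First, $b(A)$ is additive over the components of $G[A]$. Together with (S2), this gives

$$b(A)<\mu(A)\ \Longrightarrow\ \text{some component of }G[A]\text{ is adjacent to all of }B_1,\dots,B_j. \tag{2.4}$$

Second, let $A_1,A_2,\dots$ be disjoint subsets of $X\subseteq S$, and let $F$ contain every edge between $A_l$ and $X\setminus A_l$, for every $l$. Since $\sum_{i\le j}1/\lambda_i\le2/\lambda_j$,

$$\sum_l b(A_l)\le b(X)+4c(F)/\lambda_j. \tag{2.5}$$

At level $h-1$, (S3) and (2.4) would make $B_1,\dots,B_{h-1},S$ the branch sets of a $K_h$ minor. It therefore suffices to show that a state of level $j\le h-2$ yields either the required set or a state of level $j+1$. Note that $10(j+1)q\le1/4$ and $\lambda_h\le q\lambda_{j+1}$.

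*Finding an expander or a balanced cut.* Start with $Y=S$. While $\mu(Y)>2\mu(S)/3$ and $Y$ is not a $\psi$-expander, remove from $Y$ the set given by Lemma 2.3. At the end,

$$\mu(Y)>\mu(S)/3,\qquad c(Y,S\setminus Y)\le\lambda_h\mu(S).$$

If $Y$ is a $\psi$-expander, we return it, because

$$c(Y,V\setminus Y)\le\lambda_0b(S)+\lambda_h\mu(S)\le\left(\tfrac14+q\right)\lambda_0\mu(S)\le\lambda_0\mu(Y).$$

Otherwise, both $Y$ and $S\setminus Y$ have weight at least $\mu(S)/3$. By (2.5) and $4q^2\le q$,

$$b(Y)+b(S\setminus Y)\le(10j+1)q\,\mu(S)<\mu(S)/3 .$$

Thus (2.4) applies to both sides. Let $X$ be the side with the smaller ratio $b/\mu$. Let $Q$ be a component of the other side that is adjacent to all of $B_1,\dots,B_j$. Then

$$b(X)\le(10j+1)q\,\mu(X),\qquad c(X,S\setminus X)\le3q\lambda_{j+1}\mu(X). \tag{2.6}$$

*Building the next state.* Apply Lemma 2.4 to $S$ and $Q$, with $\lambda=\lambda_{j+1}$ and $\mu'(A)=\mu(A\cap X)$. Put $X_l=W_l\cap X$. Property (c), applied to $X\cap R_m$, and (2.6) show that $\mu(X\cap R_m)\le3q\mu(X)$. Hence

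$$\sum_l\mu(X_l)\ge(1-3q)\mu(X). \tag{2.7}$$

Let $F$ be the union, over $l$, of the edges between $W_l$ and $R_l$. It contains every edge of $G[S]$ that leaves some $W_l$, and $c(F)\le\lambda_{j+1}\mu(X)$ by (a). From (2.5)–(2.7),

$$\begin{aligned}
\sum_l\left(b(X_l)+\frac{c(X_l,W_l\setminus X_l)}{\lambda_{j+1}}\right)
&\le\big((10j+1)+4+3\big)q\,\mu(X)\\
&\le10(j+1)q\sum_l\mu(X_l).
\end{aligned}$$

The last step uses $30(j+1)q\le2$. Each summand on the left is additive over the components of $G[X_l]$. So, for some $l$, a component $S'$ of $G[X_l]$ has positive weight and satisfies

$$b(S')+\frac{c(S',W_l\setminus S')}{\lambda_{j+1}}\le10(j+1)q\,\mu(S'). \tag{2.8}$$

Take $U_{j+1}=W_l$ and $B_{j+1}=R_l$, and replace $S$ by $S'$. Condition (S1) holds because $R_l$ is connected and contains $Q$. Condition (S2) is inherited for $i\le j$. For $i=j+1$ it follows from (b), since $S'\subseteq X$. Condition (S3) is (2.8). □

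**Corollary 2.6** *For any $\mu$ and any $\psi>0$, we can partition $V$ into $\psi$-expanders in polynomial time, so that the edges between parts cost at most $\kappa\psi\,\mu(V)$.*

*Proof* Delete the set given by Lemma 2.5 and repeat on the remaining graph. Once the remaining weight is zero, any vertices left form the last part. □

### 2.3 The Rounding Algorithm

> **Algorithm $\mathcal A_{\mathsf{Round}}$**
>
> Input: a $K_h$-minor-free graph $G$, costs $c$, a vector $x\ge0$, and $0<\varepsilon\le1/10$.
>
> 1. Set $F=\emptyset$, $x^{(0)}=x$ and $N=\lceil\log_8n\rceil$.
> 2. For $j=1,\dots,N$, with $\varepsilon_j=2^{-j}\varepsilon$:
>    - (a) Partition $G-F$ into $\varepsilon_j^{-2}$-expanders for the weights (2.1) of $x^{(j-1)}$, using Corollary 2.6.
>    - (b) Add the edges between parts to $F$.
>    - (c) Let $x^{(j)}$ be the vector from Lemma 2.2, restricted to $G-F$.
> 3. Add every edge with $x^{(N)}_e>\varepsilon/n$ to $F$, and return $F$.

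**Theorem 2.7** *For a $K_h$-minor-free graph, $\mathcal A_{\mathsf{Round}}$ returns in polynomial time a set $F$ with $c(F)\le17\kappa\varepsilon^{-2}c(x)$. For every $y\ge0$, there is $\hat y\ge0$ such that*

$$c(\hat y)\le e^{\varepsilon}c(y),\qquad d^{G-F}_{\hat y}(s,t)\ge d_{x+y}(s,t)-5\varepsilon\quad\text{for all }s,t.$$

*Proof* Since $\varepsilon_j\le1/8$, Lemma 2.2 gives $c(x^{(j)})\le8^{-j}c(x)$. Iteration $j$ therefore costs at most

$$2\kappa\varepsilon_j^{-2}c(x^{(j-1)})\le16\kappa\,2^{-j}\varepsilon^{-2}c(x).$$

Step 3 costs at most $(n/\varepsilon)c(x^{(N)})\le c(x)/\varepsilon$. Summing proves the bound on $c(F)$. Each $x^{(j)}$ arises from $x$ by zeroing coordinates, so all numbers keep polynomial size.

Given $y$, apply the transformation of Lemma 2.2 once for each iteration, and call the result $\hat y$. Then $c(\hat y)\le\prod_j(1+\varepsilon_j)\,c(y)\le e^\varepsilon c(y)$, and

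$$d^{G-F}_{x^{(N)}+\hat y}\ge d_{x+y}-4\sum_j\varepsilon_j\ge d_{x+y}-4\varepsilon .$$

After Step 3, every simple path in $G-F$ has $x^{(N)}$-length at most $\varepsilon$. Dropping $x^{(N)}$ thus loses at most a further $\varepsilon$. □

In particular, whenever $x+y$ fractionally separates a set of pairs in $G$, the vector $\hat y/(1-5\varepsilon)$ alone fractionally separates them in $G-F$. Its cost is at most $(1+O(\varepsilon))c(y)$.

**Theorem 2.8** *Two-stage robust multi-cut in undirected $K_h$-minor-free graphs has a deterministic polynomial-time algorithm with cost at most $h^{O(h)}\cdot\mathsf{LP}$.*

*Proof* Solve the relaxation, and let $E_f$ be the output of $\mathcal A_{\mathsf{Round}}$ with $\varepsilon=1/10$. Then $c(E_f)\le1700\kappa\,c(x)$.

By (1.1) and Theorem 2.7, $2\hat y^i$ is a fractional multi-cut for $D_i$ in $G-E_f$, of cost at most $3c(y^i)$. Solve the multi-cut relaxation for $D_i$ in $G-E_f$ and apply the $\beta$-rounding with $\Delta=1$. This gives $c(E_s^i)\le3\beta c(y^i)$. Since $3\beta\le1700\kappa$, the objective is at most $1700\kappa\cdot\mathsf{LP}$. □

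**Corollary 2.9** *The robust multi-cut relaxation has bounded integrality gap on a class of undirected graphs if and only if the class excludes a fixed minor. In particular, planar robust multi-cut has a constant-factor approximation.*

*Proof* Theorem 2.8 gives sufficiency, with $h=5$ for planar graphs. Conversely, one scenario with $\sigma_1=1$ is the deterministic problem. If every graph is a minor of some member of the class, then $\beta(G)$ is unbounded on the class, by the facts in Section 1.1. □

## 3 Stochastic Multi-cut

For the expected objective, little weight needs to move only *on average* over the scenarios. This can be arranged in every graph, and the argument handles several stages at once.

A $T$-stage instance is given by a rooted scenario tree with $T$ levels and all leaves on the last level. Node $\alpha$ has weight $w_\alpha>0$, the product of its probability and its price factor. Each leaf has a set of pairs. We buy edges $E_\alpha$ at each node, so that the edges bought along each root–leaf path separate the pairs of that leaf. The cost is $\sum_\alpha w_\alpha c(E_\alpha)$.

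The relaxation has a length vector at each node, and the sum along each root–leaf path must give that leaf's pairs distance at least one. For $T=2$, with weight $1$ at the root and $p_i\sigma_i$ at the leaves, this is the problem of Section 1.1.

**Lemma 3.1** *Suppose $G$ has a $\beta$-rounding, and let $\Delta>0$. Let node $\gamma$ carry the vector $x$, and let its proper descendants $\alpha$ carry vectors $y^\alpha$. Put*

$$\Lambda=w_\gamma c(x)+\sum_\alpha w_\alpha c(y^\alpha).$$

*We can construct $F\subseteq E$ and vectors $\hat y^\alpha\ge0$ such that:*

1. *$w_\gamma c(F)\le\beta\Lambda/\Delta$;*
2. *$\sum_\alpha w_\alpha c(\hat y^\alpha)\le\Lambda$;*
3. *$d^{G-F}_{\hat y}\ge d_{x+y}-6\Delta$, where $y$ and $\hat y$ are the sums of the vectors $y^\alpha$ and $\hat y^\alpha$ along any path from a child of $\gamma$ to a leaf.*

*Proof* Let $z=x+\sum_\alpha(w_\alpha/w_\gamma)y^\alpha$, and obtain $F$ by applying the $\beta$-rounding to $z$ and $\Delta$. The first claim holds because $w_\gamma c(z)=\Lambda$.

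Choose a center in each component of $G-F$. For each vertex $v$, let $P_v$ be a $z$-shortest path in $G$ from $v$ to its center. Since $z(P_v)<\Delta$,

$$x(P_v)\le\Delta,\qquad\sum_\alpha w_\alpha y^\alpha(P_v)\le w_\gamma\Delta. \tag{3.1}$$

For an edge $e=uv$, define

$$\hat y^\alpha_e=y^\alpha_e+x_e\,\frac{y^\alpha(P_u)+y^\alpha(P_v)}{2\Delta}.$$

By (3.1), the added terms have total weighted cost at most $w_\gamma c(x)$. This proves the second claim.

For the third, let $Z=\{v:y(P_v)\le2\Delta\}$. Each vertex of $Z$ is within $(x+y)$-distance $3\Delta$ of its center. The definition of $\hat y^\alpha$ is linear in $y^\alpha$, so $\hat y_e\ge x_e+y_e$ whenever $e$ has an end outside $Z$. Apply Lemma 2.1 with $\delta=6\Delta$. □

**Theorem 3.2** *On every undirected graph $G$, the worst-case integrality gap of $T$-stage stochastic multi-cut lies between $\beta(G)$ and $6T^2\beta(G)$. For fixed $T$ and an explicit scenario tree, a polynomial-time $\beta$-rounding gives a polynomial-time $6T^2\beta$-approximation.*

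*Proof* A tree with one leaf and unit weights gives the deterministic problem, which proves the lower bound.

For the upper bound, set $\Delta=1/(6T)$ and process an optimal fractional solution from the root down. At an internal node, apply Lemma 3.1 in the graph left by its ancestors. Buy $F$, and pass the vectors $\hat y^\alpha$ to the subtrees.

When a leaf is reached, its own vector gives its pairs distance at least $1-6\Delta(T-1)\ge\Delta$ in the remaining graph. Applying the $\beta$-rounding to this vector separates them, and the first bound of Lemma 3.1 holds at the leaf as well.

By the second bound of the lemma, the values $\Lambda$ at the nodes of any one level sum to at most $\mathsf{LP}$. Each of the $T$ levels thus costs at most $(\beta/\Delta)\mathsf{LP}=6T\beta\cdot\mathsf{LP}$. □

## 4 Two-stage Robust Directed Min-Cut

Let $x,y^i$ be an optimal solution of the robust relaxation. Define

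$$C=\max_i\sigma_ic(y^i),\qquad f_i(v)=\min\{1,d_{x+y^i}(r,v)\},\qquad \mu(v)=\sum_{e\text{ entering }v}c_ex_e .$$

Then $f_i(r)=0$, $f_i=1$ on $S_i$, and $\mu(V)=c(x)$. For $0<\theta<1$ and an arc $e=(u,v)$, put

$$y_e^{i,\theta}=\big(\min\{f_i(v),\theta\}-\min\{f_i(u),\theta\}-x_e\big)^+\le y^i_e .$$

This is the part of $y^i$ needed to reach distance $\theta$. The algorithm moves it to the first stage whenever the new weight that it pushes to distance $\theta$ exceeds its cost.

> **Algorithm $\mathcal A_{\mathsf{Dir}}$**
>
> 1. Set $W=\emptyset$ and $z=0$.
> 2. For $j=86,85,\dots,1$, with $\theta=j/100$:
>    - (a) While some $i$ has $\mu(\{f_i\ge\theta\}\setminus W)>c(y^{i,\theta})$, add $\{f_i\ge\theta\}$ to $W$ and add $y^{i,\theta}$ to $z$.
>    - (b) Let $W_j=W$, and let $F_j$ be a minimum $r$–$W_j$ cut.
> 3. Return the best of the first stages $F_j$, using minimum $r$–$S_i$ cuts in $G-F_j$ as recourse.

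Each update enlarges $W$, so there are at most $n$ updates.

**Lemma 4.1** $\sum_{j=1}^{86}c(F_j)\le200\,c(x)$.

*Proof* Each update increases $c(z)$ by less than it increases $\mu(W)$. Hence the final $z$ has $c(z)\le c(x)$.

Let $g(v)=d_{x+z}(r,v)$. Along an arc $e$, the function $\min\{f_i,\theta\}$ increases by at most $x_e+y_e^{i,\theta}$. So every vertex added at level $\theta$ has $g\ge\theta$, and therefore $g\ge j/100$ on $W_j$.

For $t\in((j-1)/100,\,j/100]$, the arcs entering $\{g\ge t\}$ form an $r$–$W_j$ cut. Integrating over $t$ gives $\sum_jc(F_j)/100\le c(x+z)\le2c(x)$. □

**Lemma 4.2** *With first stage $F_j$ and $\theta=j/100$, scenario $i$ has a recourse set of cost at most $c(y^i)/(1-\theta)$.*

*Proof* Choose $t$ uniformly in $(\theta,1]$. Remove the arcs $(u,v)$ with $f_i(u)<t\le f_i(v)$ and $v\notin W_j$. Every $r$–$S_i$ path in $G-F_j$ avoids $W_j$, so it contains a removed arc.

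Suppose $f_i$ increases along $e$. The total increase is at most $x_e+y^i_e$, and the part below level $\theta$ is at least $y_e^{i,\theta}$. Thus $e$ is removed with probability at most $(x_e+y^i_e-y_e^{i,\theta})/(1-\theta)$. It can be removed only if its head lies in $\{f_i\ge\theta\}\setminus W_j$. The expected cost is therefore at most

$$\frac{\mu(\{f_i\ge\theta\}\setminus W_j)+c(y^i)-c(y^{i,\theta})}{1-\theta}\le\frac{c(y^i)}{1-\theta},$$

by the stopping condition in Step 2(a). □

**Theorem 4.3** *$\mathcal A_{\mathsf{Dir}}$ is a 2.33-approximation for two-stage robust directed min-cut with arbitrary terminal sets.*

*Proof* By convexity, $\sum_{m=14}^{99}1/m\le\ln(99.5/13.5)<2$. Lemmas 4.1 and 4.2 then bound the average objective of the 86 candidates by

$$\frac{200}{86}\,c(x)+\frac{100}{86}\,C\sum_{m=14}^{99}\frac1m\le\frac{200}{86}\big(c(x)+C\big)\le2.33\cdot\mathsf{LP}.\qquad\square$$

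## 5 Two-stage Stochastic Directed Min-Cut

Let $x,y^i$ be an optimal solution of the stochastic relaxation. Define $f_i$ as in Section 4, let $w_i=p_i\sigma_i$, and put

$$\pi(v)=\max\Big\{\sum_ia_if_i(v):\ 0\le a_i\le w_i,\ \sum_ia_i\le1\Big\}.$$

This averages the largest scenario distances at $v$, in the manner of conditional value-at-risk [18]. Note that $\pi(r)=0$.

**Lemma 5.1** *For every arc $e=(u,v)$ and every vertex $v'$,*

$$\pi(v)-\pi(u)\le x_e+\sum_iw_iy^i_e,\qquad\sum_{i:\,f_i(v')>\pi(v')}w_i<1 .$$

*Proof* Let $a$ attain $\pi(v)$. It is also feasible at $u$, so

$$\pi(v)-\pi(u)\le\sum_ia_i\big(f_i(v)-f_i(u)\big)\le\sum_ia_i(x_e+y^i_e)\le x_e+\sum_iw_iy^i_e .$$

If the second inequality failed, some feasible $a$ with $\sum_ia_i=1$ would be supported on the indices with $f_i(v')>\pi(v')$. Its value would exceed $\pi(v')$, a contradiction. □

**Theorem 5.2** *Two-stage stochastic directed min-cut with arbitrary terminal sets has a deterministic polynomial-time 2-approximation.*

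*Proof* Choose $\theta$ uniformly in $(0,1]$, and set

$$\begin{aligned}
E_f&=\{(u,v):\pi(u)<\theta\le\pi(v)\},\\
E_s^i&=\{(u,v):f_i(u)<\theta\le f_i(v),\ \pi(v)<\theta\}.
\end{aligned}$$

An $r$–$S_i$ path that visits a vertex with $\pi\ge\theta$ meets $E_f$. Every other $r$–$S_i$ path meets $E_s^i$. So the solution is feasible.

The first inequality of Lemma 5.1 gives $\mathbb E[c(E_f)]\le\mathsf{LP}$. An arc $e=(u,v)$ belongs to $E_s^i$ with probability at most $x_e+y_e^i$, and only if $f_i(v)>\pi(v)$. The second inequality therefore gives

$$\sum_iw_i\,\mathbb E[c(E_s^i)]\le c(x)+\sum_iw_ic(y^i)=\mathsf{LP}.$$

The expected total is at most $2\cdot\mathsf{LP}$. There are only $O(kn)$ distinct outcomes as $\theta$ varies, so we can return the cheapest. □

## 6 Conclusions

For undirected multi-cut, a second stage changes the worst-case integrality gap by only a constant factor in two settings: on every graph for the stochastic objective, and on graphs excluding a fixed minor for the robust objective. For rooted cuts, both objectives admit small constant factors with arbitrary terminal sets, even in directed graphs.

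Our constant for robust multi-cut is $h^{O(h)}$, whereas the two-stage stochastic gap on the same graphs is $O(\log h)$. We do not know whether the robust gap is $O(\beta(G))$ on every graph. An algorithmic proof would remove the remaining $\log\log n$ factor from the robust bound of [8].
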